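\documentclass[10pt,letterpaper,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Gaussian Complete Monotonicity for Log-Concave Measures After a Power-Law Change of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for log-concave measures, the Gaussian completely monotone
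conjecture and the entropy power conjecture become true at all orders and all
times after a power-law change of time. If $X$ is log-concave in $\R^d$ and
$p\ge100\sqrt d$, then the entropy and the entropy power of $X+\sqrt t\,Z$
have alternating derivatives in the variable $s=t^p$. Both statements are known
to fail for $p=1$. The order $\sqrt d$ is optimal, and no nonconstant change of
time works for all measures without log-concavity. The proof continues the
Fisher information to a sector of complex times, of aperture comparable to
$d^{-1/2}$, along a contour built from the posterior mean. We also show that
the entropy of every log-concave measure on $\R^d$ extends holomorphically to
the right half-plane if and only if $d\le2$. The uniform distribution on the
three-dimensional ball has no such extension, and therefore violates the
original conjecture.
\end{abstract}

\section{Introduction}
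\label{sec:introduction}

Let $X$ have law $\mu$ on $\R^d$, let $Z$ be an independent standard Gaussian
vector, and let $g_t$ be the density of $\sqrt t\,Z$. The density
$u_t=\mu*g_t$ of $X+\sqrt t\,Z$ solves the heat equation. Its Boltzmann entropy
and its entropy power are
\begin{equation}
 \cH_\mu(t)=\int_{\R^d}u_t\log u_t\dd x,
 \qquad N_\mu(t)=e^{-2\cH_\mu(t)/d}.
 \label{eq:profiles}
\end{equation}
The Gaussian completely monotone conjecture (GCMC), formulated by Cheng and
Geng \cite{ChengGeng2015}, is the family of inequalities
\begin{equation}
 (-1)^m\cH_\mu^{(m)}(t)\ge0,\qquad m\ge1,\quad t>0.
 \label{eq:gcmc}
\end{equation}
It is false even for log-concave $\mu$ \cite{GuSellke2026,ZouExplicit2026}. We
show that on this class a single change of time, depending only on the
dimension, restores all the inequalities. Throughout, a log-concave measure may
be supported on a proper affine subspace; in particular, point masses are
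allowed.

\begin{theorem}
\label{thm:main}
Let $\mu$ be a log-concave probability measure on $\R^d$, and let
$p\ge100\sqrt d$. Then, for all $m\ge1$ and $s>0$,
\begin{equation}
 0\le(-1)^m\frac{\dd^m}{\dd s^m}\cH_\mu(s^{1/p})
 \le\frac{d\,(m-1)!}{2p\,s^m}
 \label{eq:main-entropy}
\end{equation}
and
\begin{equation}
 (-1)^{m-1}\frac{\dd^m}{\dd s^m}N_\mu(s^{1/p})\ge0.
 \label{eq:main-power}
\end{equation}
\end{theorem}

In the original time variable, the lower bound in~\eqref{eq:main-entropy} reads
\[
 \prod_{j=0}^{m-1}(jp-t\partial_t)\,\cH_\mu(t)\ge0,
\]
and~\eqref{eq:gcmc} is the case $p=1$. The upper bound is attained by point
masses. It says that the mutual information between $X$ and $X+\sqrt t\,Z$ is
a completely monotone function of $t^p$.

The dependence on the dimension cannot be improved, even by changes of time
that are not powers. Call a smooth map $\varphi:(0,\infty)\to(0,\infty)$
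\emph{admissible} for a class of measures if
$(-1)^m(\cH_\mu\circ\varphi)^{(m)}\ge0$ for every $m\ge1$ and every $\mu$ in
the class.

\begin{theorem}
\label{thm:optimal}
If $\varphi$ is admissible for the log-concave probability measures on $\R^d$,
then
\begin{equation}
 0\le\frac{s\varphi'(s)}{\varphi(s)}\le\frac{11}{\sqrt d},\qquad s>0.
 \label{eq:clock-bound}
\end{equation}
If $\varphi$ is admissible for the probability measures on $\R$ supported on at
most three points, then $\varphi$ is constant.
\end{theorem}

Thus the infimum $p_d$ of the exponents $p>0$ for which $s^{1/p}$ is admissible
for the log-concave measures on $\R^d$ satisfies
\[
 \sqrt d/11\le p_d\le100\sqrt d .
\]

Both theorems come from the behavior of the entropy at complex times. Write
\[
 \begin{aligned}
 I_\mu(t)&=\int_{\R^d}|\nabla\log u_t|^2u_t\dd x,\\
 M_\mu(t)&=\E\bigl|X-\E[X\mid X+\sqrt t\,Z]\bigr|^2
 \end{aligned}
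\]
for the Fisher information and the minimum mean-square error (MMSE). With
$n=d+2$ and a normalizing constant $Z_d$, define the probability density
\begin{equation}
 f_d(x)=Z_d^{-1}g_1(x)
 \left[\Bigl(|x|^2-\frac n2\Bigr)^2+\frac{31n}2\right].
 \label{eq:candidate}
\end{equation}

\begin{theorem}
\label{thm:complex}
\textup{(a)} For every log-concave probability measure $\mu$ on $\R^d$, the
functions $\cH_\mu$, $I_\mu$, and $M_\mu$ extend holomorphically to the sector
$|\im t|<\re t/(2\sqrt d)$. On this sector,
\begin{equation}
 |I_\mu(t)|\le6I_\mu(\re t),\qquad |M_\mu(t)|\le6M_\mu(\re t).
 \label{eq:sector-bound}
\end{equation}

\textup{(b)} The density $f_d$ is smooth and strictly log-concave, and
$\cH_{f_d}$ has no analytic continuation along the arc
\begin{equation}
 \{e^{\ii\theta}:0\le\theta\le\theta_d\},
 \qquad\theta_d=2\arctan\frac8{\sqrt d}.
 \label{eq:arc}
\end{equation}

\textup{(c)} The function $\cH_\mu$ extends holomorphically to $\re t>0$ for
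every log-concave probability measure $\mu$ on $\R^d$ if and only if $d\le2$.
There is no such extension for the uniform measure on the unit ball of $\R^3$,
which therefore violates~\eqref{eq:gcmc}.
\end{theorem}

The sign conditions~\eqref{eq:gcmc} are the weakest of three conjectures.
McKean \cite{McKean1966} proposed that, at fixed variance, Gaussian inputs
minimize the left side of~\eqref{eq:gcmc}. The entropy power conjecture is
\eqref{eq:main-power} with $p=1$. Its second order is Costa's theorem
\cite{Costa1985,Villani2000}, and Toscani \cite{Toscani2015} obtained its third
order for log-concave inputs. Wang \cite{Wang2024} showed that it implies
McKean's conjecture. As for~\eqref{eq:gcmc} itself, the first four orders hold
for all inputs on the line \cite{ChengGeng2015}. Under log-concavity, the first
five orders were established by Zhang, Anantharam, and Geng on the line
\cite{ZAG2018} and by Wang in every dimension \cite{Wang2025}. Each of these
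positive results stops at a fixed order.

Gu and Sellke \cite{GuSellke2026} disproved all three conjectures with a
finitely supported measure, and deduced that a log-concave counterexample
exists. Zou, Fan, Gao, and Wang disproved log-convexity of the Fisher
information for $d\ge2$ \cite{ZouHexagonal2026}. They then constructed, for
every large $m$, an explicit log-concave density violating~\eqref{eq:gcmc} at
order $m$ \cite{ZouExplicit2026}. Their examples raise the question of what
log-concavity does imply at all orders, and Theorems~\ref{thm:main}
and~\ref{thm:optimal} give an answer. The density~\eqref{eq:candidate} borrows
their device of a Gaussian window that enforces log-concavity while keeping the
heat flow explicit. By Theorem~\ref{thm:complex}(c), the entropy of their
examples has no singularity in the right half-plane, so the obstruction found
here is of a different kind.

Analyticity along the heat flow has been studied mainly for scalar inputs. Guo,
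Wu, Shamai, and Verd\'u \cite{GWSV2011} proved that the MMSE is analytic under
nonvanishing hypotheses on the complexified output density. Gu and Sellke used
analyticity for finite mixtures to propagate signs backward in time. Zhang
\cite{Zhang2026} showed, under a moment condition, that analyticity at zero
signal-to-noise ratio characterizes Gaussian inputs.
Theorem~\ref{thm:complex}(a) gives a domain and bounds that are uniform over
the log-concave class.

We do not prove an analogue of McKean's comparison in the variable $s$, and we
do not determine $p_d$ beyond a constant factor.

\noindent\textbf{\textit{Proof strategy.}}\
At a complex time, $u_t$ may vanish on $\R^d$. We move the contour of
integration so that the complex phase is centered at the posterior mean. What
remains is the Laplace transform of the squared estimation error, whose
posterior variance is $O(d)$. This transform has no zeros when $\arg t$ is at
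most a small multiple of $d^{-1/2}$. The deficit in the Poincar\'e inequality
then gives the relative bound~\eqref{eq:sector-bound}. After the change of time
$s=t^p$, the sector contains a Hankel contour, and the inverse Laplace
transform is a small perturbation of a positive function.

For the converse results, we use radial measures for which $u_t(0)$ vanishes at
a complex time. The origin is an endpoint of the radial integral, so the
contour cannot avoid this zero. It produces a singularity of the entropy, which
limits every admissible change of time.

\section{The Complex-Time Calculation}
\label{sec:complex}

In this section and the next, $\mu$ is log-concave and is omitted from the
notation. We use the Brascamp--Lieb inequality \cite{BrascampLieb1976} in the
following form. If a probability measure $\nu$ is proportional to
$e^{-\kappa|x|^2/2+h\cdot x}\mu(\mathrm dx)$ with $\kappa>0$, then
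\begin{equation}
 \Var_\nu F\le\frac1\kappa\int|\nabla F|^2\dd\nu
 \label{eq:BL}
\end{equation}
for smooth $F\in L^2(\nu)$. For degenerate $\mu$, the inequality is applied in
the affine hull of the support.

Put $Y=X+Z$, and let $\avg{\cdot}$ denote integration in $x$ against the law of
$X$ given $Y=y$. This law satisfies~\eqref{eq:BL} with $\kappa=1$. Set
\[
 \begin{gathered}
 \bar x=\avg{x},\qquad\xi=x-\bar x,\qquad\eta=y-\bar x,\\
 C=\avg{\xi\otimes\xi},\qquad S=\Id-C.
 \end{gathered}
\]
Then $0\preceq C\preceq\Id$, $\nabla\bar x=C$, $\eta=-\nabla\log u_1$, and
$\nabla\eta=S$. Under the symbol $\E$, these functions of $y$ are evaluated at
$Y$.

Recall the standard identities (see \cite{Villani2000,GWSV2011})
\begin{equation}
 \begin{gathered}
 \cH'=-\tfrac12I,\qquad M=td-t^2I,\\
 I'=-\int\tr\bigl[(\nabla^2\log u_t)^2\bigr]u_t\dd x.
 \end{gathered}
 \label{eq:identities}
\end{equation}
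At $t=1$ they give $I=\E|\eta|^2=\E\tr S$, $M=\E\tr C$, $I'=-\E\tr S^2$, and
$M'=\E\tr C^2$. By scaling, for all $t>0$,
\begin{equation}
 -I\le tI'\le0,\qquad0\le tM'\le M,\qquad tI\le d.
 \label{eq:real-bounds}
\end{equation}

\begin{lemma}[Posterior Laplace transform]
\label{lem:laplace}
For $\re w>-1$ and real $a>-1$, put
\[
 \Xi(w)=\bigl\langle e^{-w|\xi|^2/2}\bigr\rangle,\qquad
 v(a)=\frac{\bigl\langle|\xi|^2e^{-a|\xi|^2/2}\bigr\rangle}{\Xi(a)}.
\]
Then, for every $y$ and every real $\omega$,
\begin{gather}
 v(a)\le\max\{1,(1+a)^{-2}\}\tr C,\label{eq:v-bound}\\
 1-\frac{\omega^2v(a)}{2(1+a)}
 \le\frac{|\Xi(a+\ii\omega)|}{\Xi(a)}\le1.\label{eq:zero-free}
\end{gather}
If $-1<a\le0$, then also
\begin{equation}
 0\le\log\Xi(a)\le\frac{|a|\,d}{2(1+a)}.
 \label{eq:Xi-bound}
\end{equation}
\end{lemma}

\begin{proof}
Tilt the posterior by $e^{-a|\xi|^2/2}$, and denote the tilted variance by
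$\Var_a$. Inequality~\eqref{eq:BL} with $\kappa=1+a$ gives
\[
 0\le-2v'(a)=\Var_a|\xi|^2\le\frac{4v(a)}{1+a}.
\]
Hence $v$ is nonincreasing and $(1+a)^2v$ is nondecreasing, which
proves~\eqref{eq:v-bound}. Integrating $(\log\Xi)'=-v/2$
proves~\eqref{eq:Xi-bound}. The ratio in~\eqref{eq:zero-free} is the modulus of
the characteristic function of $|\xi|^2/2$ under the tilted law. Centering this
variable and using $\cos x\ge1-x^2/2$, we bound the ratio below by
$1-\omega^2\Var_a(|\xi|^2)/8$.
\end{proof}

For $z\in\CC^d$, the symbol $z^2$ denotes the bilinear square $\sum_jz_j^2$.

\begin{lemma}[Posterior-centered contour]
\label{lem:contour}
For $t>0$, put $w=1/t-1$, $F=e^{-w|\xi|^2/2}$, and
\[
 \begin{aligned}
 W&=t^{-d/2}\det(C+tS)\,e^{-(t-1)|\eta|^2/2}\,\Xi(w),\\
 b&=\frac{\avg{\xi F}}{t\,\Xi(w)}.
 \end{aligned}
\]
Then
\begin{equation}
 \begin{aligned}
 I(t)&=\E\bigl[W(\eta-b)^2\bigr],\\
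 M(t)&=\E\Bigl[W\Bigl(\frac{\avg{|\xi|^2F}}{\Xi(w)}-t^2b^2\Bigr)\Bigr].
 \end{aligned}
 \label{eq:contour}
\end{equation}
\end{lemma}

\begin{proof}
The map $y\mapsto z=\bar x+t\eta$ has symmetric Jacobian matrix
$C+tS\succeq\min\{1,t\}\Id$, so it is a diffeomorphism of $\R^d$. Since
$z-x=t\eta-\xi$ and $y-x=\eta-\xi$, the cross terms cancel in
\[
 \frac{|z-x|^2}{2t}-\frac{|y-x|^2}2
 =\frac{(t-1)|\eta|^2}2+\frac{w|\xi|^2}2.
\]
It follows that $u_t(z)\dd z=Wu_1(y)\dd y$. Moreover, the law of $X$ given
$X+\sqrt t\,Z=z$ is the posterior at $y$ multiplied by $F/\Xi(w)$. Its mean is
$\bar x+tb$, so
\[
 \nabla\log u_t(z)=(\bar x+tb-z)/t=b-\eta.
\]
Changing variables in the definitions of $I$ and $M$ gives~\eqref{eq:contour}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}(a)]
We continue~\eqref{eq:contour} to the disk $|t-1|<1/(2\sqrt d)$ and estimate it
on the vertical diameter. Write $w=a+\ii\omega$.

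\textbf{\textit{Holomorphic extension.}}
On the disk, $-1/3<a<1$ and $|\omega|\le2/(3\sqrt d)$. Lemma~\ref{lem:laplace}
gives $v(a)/(1+a)\le27d/8$, and hence
\[
 |\Xi(w)|\ge\Xi(a)/4.
\]
Also $e^{-d/2}\le\Xi(a)\le e^{d/4}$, by Jensen's inequality
and~\eqref{eq:Xi-bound}. Thus both integrands in~\eqref{eq:contour} are
holomorphic in $t$. They are bounded by a constant depending on $d$ times
$(1+|\eta|^2)e^{|\eta|^2/4}$. Since $\eta(Y)=\E[Z\mid Y]$, Jensen's inequality
shows that this bound is integrable. Therefore $I$ and $M$ extend
holomorphically to the disk.

\textbf{\textit{The weight.}}
Now let $t=1+\ii\tau$ with $\tau^2d<1/4$, and put $q=1+\tau^2\le5/4$. Then
\[
 1+a=\frac1q,\qquad\omega=-\frac\tau q,\qquad|w|^2=\frac{\tau^2}q,
\]
and Lemma~\ref{lem:laplace} yields
\begin{equation}
 1\le\Xi(a)\le e^{\tau^2d/2},\qquad
 \frac{27}{32}\le\frac{|\Xi(w)|}{\Xi(a)}\le1.
 \label{eq:vertical}
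\end{equation}
The factor $e^{-(t-1)|\eta|^2/2}$ has modulus one, and
$|\det(\Id+\ii\tau S)|\le q^{d/2}$. Consequently,
\begin{equation}
 |W|\le q^{d/4}e^{\tau^2d/2}\le e^{3/16}.
 \label{eq:W-bound}
\end{equation}

\textbf{\textit{The complex score.}}
A bound on $b$ in terms of $d$ alone would not suffice, because $I(1)$ can be
arbitrarily small. Consider the bilinear form
\[
 \mathcal Q(A,B)=\avg{\nabla A\cdot\nabla B}-\avg{AB}+\avg A\avg B.
\]
By~\eqref{eq:BL}, it is positive semidefinite on real functions. We apply the
Cauchy--Schwarz inequality to this deficit, an idea used by Courtade and Fathi
\cite{CourtadeFathi2020} in their stability theorem. Since $\nabla F=-w\xi F$,
\[
 \begin{gathered}
 \mathcal Q(\xi_j,\xi_j)=S_{jj},\\
 \mathcal Q(\xi_j,F)=-(1+w)\avg{\xi_jF}=-\Xi(w)b_j.
 \end{gathered}
\]
Treating the real and imaginary parts of $F$ separately and summing over $j$,
we obtain
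\[
 |\Xi(w)|^2|b|^2\le\avg{|\nabla F|^2}\tr S.
\]
As $1+2a=(1-\tau^2)/q$, estimates~\eqref{eq:v-bound} and~\eqref{eq:Xi-bound}
give
\[
 \avg{|\nabla F|^2}=|w|^2v(2a)\Xi(2a)\le\frac{20}9e^{1/3}\tau^2\tr C.
\]
Together with~\eqref{eq:vertical}, this proves
\begin{equation}
 |b|^2\le5\tau^2\tr C\,\tr S\le\tfrac54\min\{\tr C,\tr S\}.
 \label{eq:b-bound}
\end{equation}

\textbf{\textit{Conclusion.}}
Insert~\eqref{eq:v-bound} and~\eqref{eq:vertical}--\eqref{eq:b-bound}
into~\eqref{eq:contour}. Since $\E|\eta|^2=\E\tr S=I(1)$ and $\E\tr C=M(1)$,
\[
 \begin{aligned}
 |I(1+\ii\tau)|&\le e^{3/16}\bigl(1+\sqrt{5/4}\bigr)^2I(1)\le6I(1),\\
 |M(1+\ii\tau)|&\le e^{3/16}\,\tfrac{25}{16}
 \bigl(\tfrac{32}{27}+1\bigr)M(1)\le6M(1).
 \end{aligned}
\]
Applying these results to $X/\sqrt{t_0}$ gives an extension to each disk
$|t-t_0|<t_0/(2\sqrt d)$, with~\eqref{eq:sector-bound} on its vertical
diameter. The extensions agree on overlaps by the identity theorem, and the
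vertical diameters fill the sector. Finally, $\cH$ extends as a primitive of
$-I/2$.
\end{proof}

\section{Laplace Inversion and Proof of the Main Theorem}
\label{sec:inversion}

A function $\Phi$ on $(0,\infty)$ is completely monotone if
$(-1)^m\Phi^{(m)}\ge0$ for all $m\ge0$. By Bernstein's theorem \cite{SSV2012},
this holds exactly when $\Phi$ is the Laplace transform of a positive measure
on $[0,\infty)$. In that case $\Phi$ extends holomorphically to the right
half-plane. We verify positivity of the measure by the classical inversion
along a Hankel contour.

\begin{lemma}[Positive inversion]
\label{lem:inversion}
Let $0<\theta\le1/8$, and let $G$ be holomorphic near the strip
$|\im z|\le\theta$. Suppose that $G>0$ and $|G'|\le2G$ on $\R$, and that
$|G(z)|\le13G(\re z)$ on the strip. If $0<\alpha\le2\theta/25$, then
$s^{-1}G(\alpha\log s)$ is completely monotone.
\end{lemma}

\begin{proof}
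Let $\mathcal C_r$ run from $-\infty$ to $-r$ along the lower side of the
negative axis, go counterclockwise around the circle of radius $r$, and return
along the upper side. Note that $\alpha\pi<\theta$. For $\lambda>0$, define
\[
 k(\lambda)=\frac1{2\pi\ii}\int_{\mathcal C_r}
 e^{\lambda\zeta}G(\alpha\log\zeta)\frac{\dd\zeta}\zeta.
\]
This number is real and independent of $r$. At infinity,
$G(\alpha\log\zeta)=O(|\zeta|^{2\alpha})$ with $2\alpha<1$. Taking $r<s$, we
may therefore use Fubini's theorem and Cauchy's formula to get
\[
 \begin{aligned}
 \int_0^\infty e^{-s\lambda}k(\lambda)\dd\lambda
 &=\frac1{2\pi\ii}\int_{\mathcal C_r}
 \frac{G(\alpha\log\zeta)}{\zeta(s-\zeta)}\dd\zeta\\
 &=s^{-1}G(\alpha\log s).
 \end{aligned}
\]
It remains to prove that $k>0$.

Fix $\lambda$, and put $z_0=-\alpha\log\lambda$ and $\psi(z)=G(z_0+z)/G(z_0)$.
Choosing $r=1/\lambda$ and rescaling gives
\begin{equation}
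 \frac{k(\lambda)}{G(z_0)}=\frac1{2\pi\ii}\int_{\mathcal C_1}
 e^\zeta\psi(\alpha\log\zeta)\frac{\dd\zeta}\zeta.
 \label{eq:hankel}
\end{equation}
Write $\psi(z)=1+\psi'(0)z+R(z)$, where $|\psi'(0)|\le2$. By Hankel's formula
for $1/\Gamma$, the first two terms contribute
$1-\gamma_{\mathrm E}\alpha\psi'(0)\ge0.98$ to~\eqref{eq:hankel}. Here
$\gamma_{\mathrm E}$ is Euler's constant.

On the strip, $|R(z)|\le14e^{2|z|}$. Applying the maximum principle to
$R(z)/z^2$ on $|z|\le\theta$, we obtain
\[
 |R(z)|\le14e^{2\max\{\theta,|z|\}}|z|^2/\theta^2
\]
throughout the strip. On $\mathcal C_1$ we have
$|\alpha\log\zeta|\le\theta+\alpha\log|\zeta|$, so
\[
 |R(\alpha\log\zeta)|\le18(\alpha/\theta)^2|\zeta|\,|\log\zeta|^2.
\]
Moreover,
\[
 \frac1{2\pi}\int_{\mathcal C_1}|e^\zeta|\,|\log\zeta|^2|\mathrm d\zeta|
 \le\frac{\pi^2}3\cosh1+\frac{2+\pi^2}{\pi e}<6.5.
\]
The first term bounds the circle, by Chebyshev's integral inequality for the
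oppositely monotone functions $x^2$ and $e^{\cos x}$ on $[0,\pi]$. The second
bounds the two rays, by $\log x\le x-1$. Hence the contribution of $R$
to~\eqref{eq:hankel} has modulus at most $18\cdot(2/25)^2\cdot6.5<0.75$, and
$k(\lambda)>G(z_0)/5>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta=1/(8\sqrt d)$ and $\alpha=1/p\le2\theta/25$. With $t=e^z$, define
\[
 G_1(z)=tI(t),\quad G_2(z)=\frac{M(t)}t,\quad G_3(z)=tI(t)N(t).
\]
These functions are holomorphic near $|\im z|\le\theta$ by
Theorem~\ref{thm:complex}(a). They are positive on $\R$, except that
$G_2\equiv0$ for a point mass, in which case nothing needs to be proved about
$G_2$. Since $(\log N)'=I/d$, estimates~\eqref{eq:real-bounds} give
$|G_j'|\le2G_j$ on $\R$.

The functions $tI$, $M$, and $N$ are nondecreasing on $(0,\infty)$. Hence
\eqref{eq:sector-bound} gives, for $|\im z|\le\theta$,
\[
 |G_1(z)|\le\frac{6G_1(\re z)}{\cos\theta},\qquad|G_2(z)|\le6G_2(\re z).
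\]
Integrating $I/d$ from $\re t$ to $t$ also gives
$|N(t)|\le e^{6\tan\theta}N(|t|)$. Since $6e^{6\tan(1/8)}/\cos(1/8)<13$,
Lemma~\ref{lem:inversion} applies. Thus the three functions
\[
 \begin{aligned}
 -\frac{\dd}{\dd s}\cH(s^\alpha)&=\frac\alpha{2s}G_1(\alpha\log s),\\
 \frac{\alpha d}{2s}+\frac{\dd}{\dd s}\cH(s^\alpha)
 &=\frac\alpha{2s}G_2(\alpha\log s),\\
 \frac{\dd}{\dd s}N(s^\alpha)&=\frac\alpha{sd}G_3(\alpha\log s)
 \end{aligned}
\]
are completely monotone. The first two give~\eqref{eq:main-entropy}, and the
third gives~\eqref{eq:main-power}.
\end{proof}

\section{Endpoint Singularities and Optimality}
\label{sec:singularities}

Endpoint singularities of parameter integrals are classical; see, for example,
\cite{ELOP1966}. We need the following elementary case, in which the logarithm
is principal.

\begin{lemma}[Endpoint singularity]
\label{lem:endpoint}
Let $a,\rho_0,\delta>0$. Let $\varepsilon(\sigma)$ and $k(\sigma,\rho)$ be
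smooth complex functions for $\sigma_1\le\sigma\le\sigma_0$ and
$0\le\rho\le\rho_0$, with
\[
 \varepsilon(\sigma_0)=0,\qquad\varepsilon'(\sigma_0)\ne0,
 \qquad k(\sigma_0,0)\ne0.
\]
Suppose that $\varepsilon\ne0$ and $|\arg\varepsilon|\le\pi-\delta$ for
$\sigma<\sigma_0$. Then some derivative of
\[
 \Psi(\sigma)=\int_0^{\rho_0}k(\sigma,\rho)(\rho+\varepsilon)
 \log(\rho+\varepsilon)\,\rho^{a-1}\dd\rho
\]
is unbounded as $\sigma\uparrow\sigma_0$.
\end{lemma}

\begin{proof}
We have $|\rho+\varepsilon|\ge c(\rho+|\varepsilon|)$ for some $c>0$.
Differentiate $j$ times, where $j>a+2$. The term in which every derivative
falls on the function $x\log x$ is
\[
 (-1)^j(j-2)!\,(\varepsilon')^j\int_0^{\rho_0}
 k(\sigma,\rho)(\rho+\varepsilon)^{1-j}\rho^{a-1}\dd\rho.
\]
Substitute $\rho=|\varepsilon|x$. By dominated convergence, the integral is
asymptotic to
\[
 k(\sigma_0,0)\,\varepsilon^{a+1-j}\,
 \frac{\Gamma(a)\Gamma(j-1-a)}{\Gamma(j-1)}.
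\]
Each other term has an integrand bounded by a constant times
$(\rho+|\varepsilon|)^{2-j}\rho^{a-1}$, and is therefore
$O(|\varepsilon|^{a+2-j})$. Hence $|\Psi^{(j)}|\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}(b)]
Put $A=n/2$, $B=31n/2$, and $P(r)=(r-A)^2+B$.

\textbf{\textit{Log-concavity.}}
Write $|x|^2-A=\sqrt B\tan\phi$. The Hessian of $\log P(|x|^2)$ has tangential
eigenvalue $2B^{-1/2}\sin2\phi$ and radial eigenvalue
\[
 \frac{2\sin2\phi+2\sin4\phi}{\sqrt B}+\frac{8A}B\cos2\phi\cos^2\phi.
\]
Since $n\ge3$, both are at most $4/\sqrt B+8/31<7/8$. Thus
$\nabla^2\log f_d\preceq-\Id/8$.

\textbf{\textit{Exact heat flow.}}
For a standard Gaussian input and the observation $y$ at time $t$, the
posterior is Gaussian with mean $y/(1+t)$ and covariance $v\,\Id$, where
$v=t/(1+t)$. Its second and fourth moments give
\[
 \begin{gathered}
 (f_d*g_t)(y)=Z_d^{-1}g_{1+t}(y)\,Q\bigl(|y|^2/(1+t)^2\bigr),\\
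 Q(r)=\bigl(r+n(v-\tfrac12)\bigr)^2+D,\\
 D=16n-2n(v-\tfrac12)^2.
 \end{gathered}
\]
Set
\[
 \varepsilon_\pm=(1+t)\bigl(n(v-\tfrac12)\pm\ii\sqrt D\bigr),
\]
and let $\rho=|Z|^2$, whose density is proportional to
$\rho^{d/2-1}e^{-\rho/2}$. The substitution $y=\sqrt{1+t}\,Z$ yields
\begin{equation}
 \cH_{f_d}(t)=R(t)+\sum_\pm
 \frac{\E\bigl[(\rho+\varepsilon_+)(\rho+\varepsilon_-)
 \log(\rho+\varepsilon_\pm)\bigr]}{Z_d(1+t)^2}.
 \label{eq:quartic-entropy}
\end{equation}
Here $R$ is a linear combination of $1$, $(1+t)^{-1}$, and $\log(1+t)$.

\textbf{\textit{The singularity.}}
For $t=e^{\ii\theta}$ we have $v=\frac12+\ii\sigma$ with
$\sigma=\frac12\tan(\theta/2)$. Hence $D>0$ and
\[
 \varepsilon_\pm=\ii(1+t)\Bigl(n\sigma\pm\sqrt{16n+2n\sigma^2}\Bigr).
\]
The function $\varepsilon_+$ does not vanish on the arc~\eqref{eq:arc}. The
function $\varepsilon_-$ vanishes there only at $\sigma=4/\sqrt d$, that is, at
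$\theta=\theta_d$, and this zero is simple. For $0\le\theta<\theta_d$,
\[
 \arg\varepsilon_\pm=\pm\frac\pi2+\frac\theta2\in(-\pi,\pi).
\]
Thus~\eqref{eq:quartic-entropy} continues $\cH_{f_d}$ along the half-open arc.
Near its endpoint, all terms are holomorphic except the part $\rho\le1$ of the
term containing $\log(\rho+\varepsilon_-)$. Lemma~\ref{lem:endpoint} with
$a=d/2$ shows that this part has an unbounded derivative. The continuation
therefore cannot reach $e^{\ii\theta_d}$.
\end{proof}

Let $\vartheta(\mu)$ be the supremum of the numbers $\theta\ge0$ such that
$z\mapsto\cH_\mu(e^z)$ extends holomorphically to $|\im z|<\theta$.

\begin{lemma}[Admissible changes of time]
\label{lem:clock}
If $\varphi$ is admissible for a point mass and for all dilations of $\mu$,
then
\[
 0\le\frac{s\varphi'(s)}{\varphi(s)}\le\frac{2\vartheta(\mu)}\pi,\qquad s>0.
\]
\end{lemma}

\begin{proof}
Put $\ell=\log\varphi$, $h(z)=\cH_\mu(e^z)$, $\vartheta=\vartheta(\mu)$, and
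$\Pi=\{\re s>0\}$. A point mass has entropy profile $-\frac d2\log(2\pi et)$.
Hence $\ell'$ is completely monotone, and $\ell$ extends holomorphically to
$\Pi$. Admissibility for the dilations shows in the same way that, for each
$c\in\R$, the function $h(\ell(s)+c)$ has a holomorphic extension $h_c$ to
$\Pi$. We may assume that $\ell$ is nonconstant and $\vartheta<\infty$.

Near a real point where $\ell'\ne0$, the map $\ell$ has a local inverse defined
on a disk $U$ centered on $\R$. The functions $h_c(\ell^{-1}(z-c))$ extend $h$
to the disks $U+c$. They agree on overlaps, so $\vartheta>0$.

Let $\Omega$ be the component of $\{s\in\Pi:|\im\ell(s)|<\vartheta\}$ that
contains $(0,\infty)$. On $\Omega$ we have $h_c=h(\ell+c)$. Suppose that
$\ell'(s_0)\ne0$ at some $s_0\in\Pi\cap\partial\Omega$. Then
$|\im\ell(s_0)|=\vartheta$, and $\ell$ has a local inverse on a small disk $U$
centered at $\ell(s_0)$. This inverse maps the half of $U$ inside the strip to
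a connected set meeting $\Omega$, and hence into $\Omega$. Therefore the
functions $h_c(\ell^{-1}(z-c))$ again extend $h$ to all the disks $U+c$, and
agree on overlaps. After reflection in $\R$, we have extended $h$ to a strictly
wider strip, a contradiction.

Thus $\Pi\cap\partial\Omega$ consists of zeros of $\ell'$. It is discrete, so
its complement in $\Pi$ is connected and equals $\Omega$. By the open mapping
theorem, $|\im\ell|<\vartheta$ on all of $\Pi$. Consequently
$\Lambda=\exp(\pi\ell/(2\vartheta))$ maps $\Pi$ into itself and is real on
$(0,\infty)$. The Schwarz--Pick inequality gives $s\Lambda'(s)\le\Lambda(s)$,
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Theorem~\ref{thm:complex}(b) gives $\vartheta(f_d)\le\theta_d\le16/\sqrt d$.
Since $32/\pi<11$, Lemma~\ref{lem:clock} proves~\eqref{eq:clock-bound}.

For the second assertion, take $1/2<q<1$ and
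\[
 \mu=(1-q)\delta_0+\frac q2(\delta_{-1}+\delta_1),\qquad
 \gamma_0=2\log\frac q{1-q}.
\]
With $\gamma=1/t$, $\zeta=\gamma y$, $\rho=\cosh\zeta-1$, and
$\varepsilon=1+e^{(\gamma-\gamma_0)/2}$, we have
$u_t(y)=qe^{-\gamma/2}g_t(y)(\rho+\varepsilon)$. Up to a function holomorphic
in $\re\gamma>0$, the entropy therefore equals
\[
 \frac{2qe^{-\gamma/2}}{\sqrt{2\pi\gamma}}\int_0^\infty
 e^{-\zeta^2/(2\gamma)}
 \frac{(\rho+\varepsilon)\log(\rho+\varepsilon)}{\sqrt{\rho(\rho+2)}}\dd\rho.
\]
Here $\zeta^2$ is a smooth function of $\rho\ge0$. On the segment
$\gamma=\gamma_0+\ii\sigma$, $0\le\sigma<2\pi$, we have
$\arg\varepsilon=\sigma/4$, so this formula continues the entropy along it. At
$\sigma=2\pi$ the function $\varepsilon$ has a simple zero, and
Lemma~\ref{lem:endpoint} with $a=1/2$ gives a singularity. Hence
$\vartheta(\mu)\le2\pi/\gamma_0$. Letting $q\uparrow1$ in Lemma~\ref{lem:clock}
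shows that $\varphi'=0$.
\end{proof}

The same results determine the growth of the derivatives in the original time
variable.

\begin{corollary}[Growth of the derivatives]
\label{cor:growth}
For every log-concave probability measure $\mu$ on $\R^d$, every $m\ge0$, and
every $t>0$,
\[
 |I_\mu^{(m)}(t)|\le9\,m!\,\bigl(3\sqrt d/t\bigr)^mI_\mu(t).
\]
On the other hand,
\[
 \limsup_{m\to\infty}\bigl(|I_{f_d}^{(m)}(1)|/m!\bigr)^{1/m}\ge\sqrt d/16.
\]
\end{corollary}

\begin{proof}
The disk $|z-t|<t/(3\sqrt d)$ lies in the sector of
Theorem~\ref{thm:complex}(a). On this disk, \eqref{eq:real-bounds} gives
$I_\mu(\re z)\le\frac32I_\mu(t)$. The upper bound follows
from~\eqref{eq:sector-bound} and Cauchy's estimate. By
Theorem~\ref{thm:complex}(b), the Taylor series of $I_{f_d}$ at $1$ has radius
of convergence at most $|e^{\ii\theta_d}-1|\le16/\sqrt d$.
\end{proof}

\section{The Half-Plane in Low Dimensions}
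\label{sec:low}

Taking a product with a Gaussian or with a point mass changes $\cH_\mu$ by a
function holomorphic in $\re t>0$. Theorem~\ref{thm:complex}(c) therefore
reduces to the next two lemmas. In the first, we center the contour at the
posterior mode instead of the posterior mean.

\begin{lemma}[Planar densities]
\label{lem:planar}
If $\mu$ has a log-concave density on $\R^2$, then $\cH_\mu$ extends
holomorphically to $\re t>0$.
\end{lemma}

\begin{proof}
Write the density as $e^{-V}$, with $V$ convex and lower semicontinuous. Let
$\hat x(y)$ minimize $V(x)+|x-y|^2/2$, and put
$\eta=y-\hat x\in\partial V(\hat x)$. The map $\hat x$ is the $1$-Lipschitz
gradient of a convex function \cite{Moreau1965}. Hence, for $t>0$, the map
$y\mapsto\hat x+t\eta$ is a bi-Lipschitz bijection of $\R^2$, with Jacobian
\[
 J_t=\det\bigl(\nabla\hat x+t(\Id-\nabla\hat x)\bigr)\ge\min\{1,t\}^2
\]
almost everywhere. Expanding the square gives
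\[
 \begin{gathered}
 u_t(\hat x+t\eta)=e^{-V(\hat x)-t|\eta|^2/2}A_t,\\
 A_t=\frac1{2\pi t}\int_{\R^2}e^{-|h|^2/(2t)-D(h)}\dd h,
 \end{gathered}
\]
where $D(h)=V(\hat x+h)-V(\hat x)-\eta\cdot h$.

The function $D$ is convex, nonnegative, and zero at the origin. On each ray,
$e^{-D}$ is therefore nonincreasing with values in $[0,1]$, and is almost
everywhere the tail function of a law on $[0,\infty]$. Polar coordinates yield
\[
 A_t=\int_{[0,\infty]}\bigl(1-e^{-r^2/(2t)}\bigr)\nu_y(\mathrm dr)
\]
for a probability measure $\nu_y$ independent of $t$. For complex $t$ with
$\kappa=\re(1/t)>0$, this gives
\[
 \re A_t\ge\min\{1,\kappa\}A_1,\qquad
 |A_t|\le\frac{\max\{1,\kappa\}}{\kappa|t|}A_1.
\]
Thus $L_t=\log(A_t/A_1)$ is holomorphic in $\re t>0$. It is bounded on compact
sets of times, uniformly in $y$, and so is the polynomial $J_t$.

Put $\Lambda_t=L_t-(t-1)|\eta|^2/2$. For real $t>0$, the change of variables
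gives
\[
 \E\bigl[J_te^{\Lambda_t}\bigr]=1,\qquad
 \cH_\mu(t)=\E\bigl[J_te^{\Lambda_t}(\log u_1(Y)+\Lambda_t)\bigr].
\]
The first identity shows that $\E e^{c|\eta|^2/2}<\infty$ for every $c<1$.
Also, $\log u_1(Y)$ has all moments, because $|\log u_1|$ grows at most
quadratically. By H\"older's inequality and dominated convergence, the second
expectation is holomorphic in $\re t>0$.
\end{proof}

\begin{lemma}[The three-dimensional ball]
\label{lem:ball}
If $\mu$ is uniform on the unit ball of $\R^3$, then $\cH_\mu$ has no
holomorphic extension to $\re t>0$.
\end{lemma}

\begin{proof}
Put $\gamma=1/t$ and $B(\gamma,\zeta)=\E e^{\zeta X_1-\gamma|X|^2/2}$, so that
$u_t(y)=g_t(y)B(\gamma,\gamma|y|)$. Up to a function holomorphic in
$\re\gamma>0$, the entropy equals
\begin{equation}
 \frac{4\pi}{(2\pi\gamma)^{3/2}}\int_0^\infty
 \zeta^2e^{-\zeta^2/(2\gamma)}B\log B\dd\zeta.
 \label{eq:ball-entropy}
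\end{equation}
Integrating over spheres and over planar sections, respectively, gives
\begin{align}
 B(\gamma,\zeta)&=\frac3{2\zeta}\int_0^1
 \sinh(\zeta\sqrt r)e^{-\gamma r/2}\dd r\label{eq:B-spheres}\\
 &=\frac{3e^{-\gamma/2}\sinh\zeta}{\gamma\zeta}
 \bigl(K(\gamma,\zeta)-1\bigr),\label{eq:B-sections}
\end{align}
where
\[
 K(\gamma,\zeta)=\frac\zeta{2\sinh\zeta}
 \int_{-1}^1e^{\zeta x+\gamma(1-x^2)/2}\dd x.
\]
By~\eqref{eq:B-spheres}, $B(\gamma,\zeta)/B(0,\zeta)\to e^{-\gamma/2}$ as
$\zeta\to+\infty$, locally uniformly in $\gamma$. Hence the set
\[
 \mathcal O=\{\gamma\in\CC:B(\gamma,\zeta)\ne0\text{ for all }\zeta\ge0\}
\]
is open, and~\eqref{eq:ball-entropy} continues analytically along every path in
$\mathcal O\cap\{\re\gamma>0\}$ starting on the positive axis. We construct
such a path leading to a zero of $B(\cdot,0)$.

\textbf{\textit{A zero-free region.}}
Suppose that $\zeta\ge\max\{0,\re\gamma\}$. The weight
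$\chi(r)=\zeta^{-1}\sinh(\zeta\sqrt r)e^{-r\re\gamma/2}$ increases strictly
from zero on $[0,1]$. If $\omega=\im\gamma/2\ne0$, then
\[
 \ii\omega e^{\ii\omega}\int_0^1\chi e^{-\ii\omega r}\dd r
 =\int_0^1\chi'\bigl(e^{\ii\omega(1-r)}-1\bigr)\dd r
\]
has negative real part. If $\omega=0$, then $B>0$. Thus
\begin{equation}
 B(\gamma,\zeta)\ne0\qquad\text{for }\zeta\ge\max\{0,\re\gamma\}.
 \label{eq:monotone-weight}
\end{equation}
In particular, $\mathcal O$ contains the imaginary axis.

\textbf{\textit{Large imaginary part.}}
Let $T=\im\gamma$ be large, $0\le\re\gamma\le2\log T$, and $|\zeta|\le2\log T$.
Completing the Gaussian integral gives
\[
 K(\gamma,\zeta)=\frac\zeta{\sinh\zeta}
 \Bigl[\sqrt{\frac\pi{2\gamma}}\,e^{\gamma/2+\zeta^2/(2\gamma)}
 -E(\gamma,\zeta)\Bigr],
\]
where
\[
 E(\gamma,\zeta)=\frac12\sum_\pm e^{\pm\zeta}
 \int_0^{\infty e^{-\ii\pi/4}}e^{-(\gamma\mp\zeta)x-\gamma x^2/2}\dd x.
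\]
We have rotated the two tails to the ray $\arg x=-\pi/4$; this is valid for
$\re\gamma>0$, and the formula extends to $\re\gamma=0$ by continuity. On that
ray each integral is $O(1/T)$. As $E$ is even and holomorphic in $\zeta$,
Cauchy's estimate gives $E(\gamma,\zeta)-E(\gamma,0)=O(|\zeta|^2/T)$ for
$|\zeta|\le1$. It follows that, whenever $|K(\gamma,0)|\le1$,
\begin{equation}
 K(\gamma,\zeta)=\frac\zeta{\sinh\zeta}K(\gamma,0)+O(\zeta^2/T)
 \label{eq:K-comparison}
\end{equation}
uniformly for $0\le\zeta\le2\log T$. Now
$1-\zeta/\sinh\zeta\ge c\min\{1,\zeta^2\}$ with an absolute constant $c>0$. For
large $T$, we conclude that $|K(\gamma,\zeta)|<1$ when $0<\zeta\le2\log T$. In
view of~\eqref{eq:B-sections} and~\eqref{eq:monotone-weight}, throughout this
range of $\gamma$,
\begin{equation}
 |K(\gamma,0)|\le1\quad\Longrightarrow\quad
 B(\gamma,\zeta)\ne0\ \text{ for all }\zeta>0.
 \label{eq:only-endpoint}
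\end{equation}

\textbf{\textit{The singularity.}}
For integers $j\to\infty$, put $T_j=4\pi j+\pi/2$ and
$c_j=\log(2T_j/\pi)+\ii T_j$. The formula for $K$ gives
\[
 K(c_j+z,0)=e^{z/2}+o(1),
\]
uniformly for $|\im z|\le1$ and $-\re c_j\le\re z\le1$. By Hurwitz's theorem,
$K(\gamma_j,0)=1$ at some point $\gamma_j=c_j+o(1)$. On $|\gamma-c_j|\le1/2$,
we also have $\partial_\gamma\log K(\gamma,0)=1/2+o(1)$. These two asymptotics
show that $|K(\gamma,0)|<1$ on the horizontal segment from $\ii\im\gamma_j$ to
$\gamma_j$, with $\gamma_j$ excluded. By~\eqref{eq:only-endpoint}, this
half-open segment lies in $\mathcal O$, and $B(\gamma_j,\zeta)\ne0$ for
$\zeta>0$.

Fix a large $j$. For small $\delta>0$, the vertical segment from $\delta$ to
$\delta+\ii\im\gamma_j$ lies in $\mathcal O$.
Continue~\eqref{eq:ball-entropy} along it, and then horizontally toward
$\gamma_j$. The function $K$ is holomorphic in $\gamma$ and $\rho=\zeta^2$ near
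$(\gamma_j,0)$. At this point $\partial_\gamma K=1/2+o(1)$, and
$\partial_\rho K=-1/6+o(1)$ by~\eqref{eq:K-comparison}. The implicit function
theorem therefore gives a local factorization
\[
 B=k(\gamma,\rho)\bigl(\rho+\varepsilon(\gamma)\bigr),
\]
where $k$ is holomorphic and nonvanishing, $\varepsilon(\gamma_j)=0$, and
$\varepsilon'(\gamma_j)=-3+o(1)$. In particular, $\re\varepsilon>0$ as $\gamma$
approaches $\gamma_j$ from the left. Up to terms holomorphic near $\gamma_j$,
the integral~\eqref{eq:ball-entropy} now has the form treated in
Lemma~\ref{lem:endpoint}, with $a=3/2$. It has an unbounded derivative as
$\gamma\to\gamma_j$. Since $\re\gamma_j>0$, no holomorphic extension to the
half-plane exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}(c)]
Lemmas~\ref{lem:planar} and~\ref{lem:ball}, with the reduction at the start of
this section, prove the assertions about extension. If the uniform measure on
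the ball satisfied~\eqref{eq:gcmc}, Bernstein's theorem would extend its
entropy to $\re t>0$, contrary to Lemma~\ref{lem:ball}.
\end{proof}

\noindent\textbf{Disclosure on the use of generative AI.}
This paper, including its proofs, was written by an AI model. No step relies on
a computer calculation.

\end{document}
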